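# Learning Smoothed High-Dimensional Oblique Forests in Polynomial Time under Gaussian-Like Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm, in the sense of smoothed analysis, for learning oblique decision trees and their additive ensembles. An adversary chooses a forest on $\mathbb R^D$ with at most $D^{C}$ nodes and depth at most $D^{1-c}$, for fixed $C,c>0$. Its split weights and leaf values are then perturbed independently by an inverse-polynomial amount. The inputs are Gaussian, or follow any known smooth and strongly log-concave density, and the labels are noisy. From random examples alone, the algorithm returns an oblique forest with fewer than twice as many decision nodes that matches the perturbed forest to any inverse-polynomial accuracy. Without the perturbation, the task has superpolynomial statistical query complexity. The method rests on differentiating the forest. Each split contributes a differential equation of constant order that the whole forest satisfies. These equations can be estimated from data, and one semidefinite program extracts the splits from them.

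## 1 Introduction

Oblique decision trees route an input through a sequence of linear tests and output the value stored at a leaf (Breiman et al., 1984; Murthy et al., 1994). They are much more expressive than trees with coordinate cuts, and much harder to train. A split may look useless until the splits below it are right, and all the splits range over a high-dimensional continuum.

Lee & Jaakkola (2020) approached this difficulty through derivatives. They showed that the input gradients of ReLU networks realize exactly the class of oblique trees, and used this representation to train trees and ensembles by gradient descent. Their method and its competitors are heuristics, which leaves the underlying question open: if the data really come from a large oblique tree, can an efficient algorithm find it? In the worst case there is strong evidence that none can, since a tree of logarithmic depth can hide a parity. Such examples depend on exact cancellations between branches.

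In this work, we show that in high dimension the difficulty disappears once the parameters are slightly perturbed. We consider an arbitrary forest of polynomial size and depth at most $D^{1-c}$, and add independent noise of magnitude $\rho$ to its weights and leaf values. For a known smooth and strongly log-concave input density, we learn the perturbed forest to accuracy $\epsilon$ in time polynomial in $D$, $1/\rho$ and $1/\epsilon$. The output is itself an oblique forest, and it is a single tree if the target is known to be one. There may be far more splits than dimensions. We assume no margin, no balance and no minimum leaf size.

The main idea is to differentiate the forest several times. A leaf depends only on the few directions along its path. We can therefore find a differential operator of constant order that removes everything except the singularity along one chosen split. Multiplying by a power of that split's linear function removes the singularity too. So each split gives a linear differential equation for the whole forest. Conversely, we show that every equation of this type is constrained by every split that carries enough probability. The equations form the kernel of a moment matrix, from which we recover the splits by convex optimization. We then sort the splits into trees by measuring where each one ends on another.

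The result concerns computational complexity. The exponent of the polynomial is large, and we report no experiments.

## 2 Related Work

Practical methods for oblique trees include greedy induction (Murthy et al., 1994), integer programming (Bertsimas & Dunn, 2017), alternating optimization (Carreira-Perpiñán & Tavallali, 2018) and gradient descent (Lee & Jaakkola, 2020; Panda et al., 2026). Cattaneo et al. (2024) prove statistical rates for greedy trees, given a procedure that optimizes each split well. To our knowledge, no published algorithm provably learns oblique trees of polynomial size and growing depth from noisy random examples in polynomial time.

A forest with $N$ splits is a function of $N$ halfspaces. Under Gaussian inputs, polynomial regression learns such functions with an exponent that grows with their surface area and with $1/\epsilon$ (Klivans et al., 2008). Subspace methods improve the dependence on $D$ but are exponential in $N$ (Diakonikolas et al., 2025; see also Tikhonov & Vasilyan, 2026). Alman et al. (2026) give a distribution-free algorithm that is subexponential in $D$ for constant $N$. Chandrasekaran et al. (2024) smooth the benchmark of agnostic learning for concepts of low intrinsic dimension. Our targets can have full intrinsic dimension.

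Smoothed analysis is due to Spielman & Teng (2004). Kalai et al. (2009) learn trees with coordinate cuts under perturbed product distributions, where the candidate splits are known in advance. Tensor methods learn non-degenerate or smoothed networks with one hidden layer (Janzamin et al., 2015; Awasthi et al., 2021, building on Bhaskara et al., 2014). These networks are the analogue of forests of depth one. We follow Janzamin et al. in estimating derivatives through the score functions of a known density. Perturbation does not always help: ReLU networks of depth three stay hard under a cryptographic assumption (Daniely et al., 2023).

Several of our tools have earlier sources. Annihilating equations have been used to reconstruct univariate signals and algebraic boundaries from moments (Batenkov, 2009; Lasserre & Putinar, 2015; Ongie & Jacob, 2016). There the required degree grows with the number of boundary pieces, while ours stays constant. Our decoder combines maximum-rank moment matrices (Lasserre et al., 2008), reweighting of pseudo-distributions (Barak et al., 2015) and prefix search in the style of Goldreich & Levin (1989). The leaf perturbation is analyzed by spectral averaging (Wegner, 1981). The trees are built as binary space partitions (Paterson & Yao, 1990).

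## 3 Methodology

We state the model and the main theorem in §3.1, and study the derivatives of a forest in §3.2–3.3. We recover the splits in §3.4, assemble the trees in §3.5, and complete the algorithm in §3.6.

### 3.1 Notation and basics

An oblique forest $f:\mathbb R^D\to\mathbb R$ is a sum of oblique decision trees. Each decision node $u$ branches on the sign of $h_u(x)=\omega_u^\top x+\beta_u$, and each leaf $\ell$ holds a value $v_\ell$. The target has $N$ decision nodes in total, and each of its trees has depth between $1$ and $T$. It therefore has at most $2N$ leaves. A *path* is the set of decision nodes above a leaf.

**Definition 1.** Let $0<\rho\le1$. Start from any forest with $\|\omega_u\|,|\beta_u|,|v_\ell|\le1$. A *$\rho$-smoothed forest* is obtained by independently adding $\mathcal N(0,\rho^2I/D)$ to each $\omega_u$ and a uniform variable on $[-\rho,\rho]$ to each $v_\ell$.

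**Data.** The learner receives independent examples $(x,y)$ with $\mathbb E[y\mid x]=f(x)$ and $\mathrm{Var}(y\mid x)\le\Lambda$, where $f$ is the smoothed forest and $\Lambda\ge1$. The input has density $p=e^{-V}$. We assume that $V$ is smooth, that $\nabla^2V\succeq I$ and $\|\nabla V(0)\|\le\Lambda$, and that all partial derivatives of $V$ of orders $2$ to $m^2+4m$ are at most $\Lambda$ in absolute value. Here $m$ is the integer in the theorem below. The learner can evaluate the derivatives of $V$. The standard Gaussian is the basic example.

**Theorem 2.** *Fix an integer $m\ge1$. Suppose that $D\ge3$ and*

$$2N\binom{T+m-1}{m}<\binom{D+m-1}{m}.\tag{1}$$

*Given $N,\rho,\Lambda$, parameters $\epsilon,\zeta\in(0,1)$, and data as above, an algorithm with time and sample complexity $(DN\Lambda/\rho\epsilon\zeta)^{O_m(1)}$ returns an oblique forest $\hat f$ with fewer than $2N$ decision nodes such that*

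$$\Pr_{x\sim p}\big[|\hat f(x)-f(x)|>\epsilon\big]\le\epsilon .$$

*For every starting forest, it succeeds with probability at least $1-\zeta$ over the perturbation, the data and its own randomness. If it is told that $f$ is a single tree, it returns a single tree.*

**Remark 3.** If $N\le D^C$ and $T\le D^{1-c}$, then (1) holds with $m=\lceil(C+1)/c\rceil$ for large $D$. For a full tree of depth $12$ on $2048$ features, the scale used by Lee & Jaakkola, it holds with $m=2$. If $f$ takes values in $[0,1]$, the labels may be single bits.

The algorithm uses the data only to estimate expectations, and for statistical query algorithms some perturbation is necessary. The parity of the signs of $\lfloor\log_2D\rfloor$ coordinates is a tree with fewer than $D$ decision nodes. These functions are orthogonal under the Gaussian, so their statistical query complexity is $D^{\Omega(\log D)}$ (Blum et al., 1994).

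**Conventions.** We count real arithmetic operations and treat eigendecompositions as exact. The letter $B$ denotes a bound of the form $(DN\Lambda/\rho\zeta)^{O_m(1)}$, which may grow from line to line. Each such bound can be fixed in advance and does not depend on any accuracy parameter. We write $B_\eta$ for $(B/\eta)^{O_m(1)}$. Two affine functions are *$\gamma$-close* if their coefficient vectors are within distance $\gamma$. Each of the constantly many stages uses fresh data and may fail with probability $\zeta$; we rescale $\zeta$ at the end.

We use three published facts.

- **(F1)** There is a smooth diffeomorphism $\Phi$ carrying $\mathcal N(0,I)$ to $p$ such that $\Phi$ is $1$-Lipschitz and $\Phi^{-1}$ is $\sqrt{D\Lambda}$-Lipschitz. This follows from $I\preceq\nabla^2V\preceq D\Lambda I$ by the regularity and contraction theorems of Caffarelli (1992; 2000).
- **(F2)** For convex $K$ and smooth $g$ with $p$-mean $g_K$ on $K$, we have $\int_K|g-g_K|\,p\le C_0\int_K\|\nabla g\|\,p$, where $C_0$ is an absolute constant (Bakry & Ledoux, 1996).
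- **(F3)** A nonzero polynomial $r$ of degree at most $m$ in standard Gaussian variables satisfies $\Pr[|r|\le s(\mathbb Er^2)^{1/2}]=O(ms^{1/m})$ (Carbery & Wright, 2001).

### 3.2 Derivatives of a smoothed forest

The perturbation of the weights gives each node a polynomial that separates it from all the others. A *form* is a homogeneous polynomial.

**Lemma 4.** *With probability at least $1-\zeta$, the following hold after each $h_u$ is rescaled to have $\|\omega_u\|=1$.*

1. *We have $|\beta_u|\le B$. The weights on each path are linearly independent, and the weights of any three or fewer nodes have least singular value at least $1/B$.*
2. *For every $u$ there is a form $q_u$ of degree $m$, with coefficients at most $B$, such that $q_u(\omega_u)=1$ and $q_u$ vanishes on $\mathrm{span}\{\omega_w:w\in\pi\setminus\{u\}\}$ for every path $\pi$.*

*Proof.* We work before rescaling. Condition (1) implies $T<D$, so the weights on a path are almost surely independent. Given any two other weights, $\omega_u$ has a Gaussian component of variance $\rho^2/D$ orthogonal to both. By a union bound, all these components have magnitude at least $1/B$, and all norms lie in $[1/B,B]$. This gives the first claim.

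Now condition on all weights except $\omega_u$. Vanishing on the stated subspaces imposes at most $2N\binom{T+m-1}{m}$ linear conditions. By (1), some form $q$ with a unit coefficient vector satisfies them. As a polynomial in the standardized perturbation of $\omega_u$, the value $q(\omega_u)$ has top-degree part $(\rho/\sqrt D)^mq$. Its Hermite expansion therefore gives $\mathbb E\,q(\omega_u)^2\ge(\rho^2/D)^m$. By (F3) and a union bound, $|q(\omega_u)|\ge1/B$ for every node. Rescaling $q$ gives $q_u$. ∎

From now on we fix weights that satisfy Lemma 4. Let $H_u=\{h_u=0\}$, with sides $H_u^\pm$. Let $C_u$ be the cell of inputs that reach $u$, and let $f_u^\pm$ be the functions computed by the two subtrees of $u$.

Put $s_u=\mathbb I[h_u\ge0]$. Each leaf indicator is a product of factors $s_u$ and $1-s_u$, so $f=F(s_1,\dots,s_N)$ for a multilinear polynomial $F$. Its partial derivatives, evaluated at $s(x)$, are

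$$J_u=\partial_uF=\mathbb I[C_u]\,(f_u^+-f_u^-),\qquad J_{uw}=\partial_u\partial_wF=\pm\,\mathbb I[C_{u\setminus w}]\,(f_u^+-f_u^-).$$

In the second formula $w$ is an ancestor of $u$, and $C_{u\setminus w}$ is $C_u$ without the constraint of $w$. If neither node is an ancestor of the other, then $J_{uw}=0$. Note that $|f_u^+-f_u^-|\le4$.

With $\delta$ the Dirac distribution, define

$$A_u(S)=\int_{S\cap C_u}\delta(h_u)\,p,\qquad \nu_u(S)=\int_SJ_u\,\delta(h_u)\,p,$$

$$A_{uw}=\int_{C_{u\setminus w}}\delta(h_u)\delta(h_w)\,p,\qquad \nu_{uw}=\int J_{uw}\,\delta(h_u)\delta(h_w)\,p .$$

We set $A_{wu}=A_{uw}$, with value $0$ for unrelated nodes. We also write $A_u$ and $\nu_u$ for the total masses. Thus $A_u$ measures the cut made by $u$, and $A_{uw}$ measures the junction where one cut ends on another. Only the signed quantities $\nu$ can be observed. The perturbation of the leaves prevents cancellation in them.

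**Lemma 5.** *With probability at least $1-\zeta$, the following hold for all nodes $u$, all $w\ne u$, and all $S\in\{\mathbb R^D,H_w^+,H_w^-\}$.*

1. *$|\nu_u(S)|\ge A_u(S)/B$ and $|\nu_{uw}|\ge A_{uw}/B$.*
2. *For each polynomial $r$ of degree at most $m$ on $H_u$, there is another such polynomial $r'$ with $\|r'\|_{L^2(A_u)}\le1$ and $\int rr'\,d\nu_u\ge\|r\|_{L^2(A_u)}/B$.*

*Proof.* Each claim is trivial if its unsigned mass is zero. Otherwise it says that a symmetric matrix $X(v)$ has no eigenvalue in $[-\lambda,\lambda]$, where $\lambda=1/B$. For the first claim, $X$ is the scalar $\nu/A$. For the second, it represents $(r,r')\mapsto\int rr'\,d\nu_u$ in an $L^2(A_u)$-orthonormal basis.

Add $t$ to every leaf in the positive subtree of $u$, taking $u$ to be the descendant in the case of $\nu_{uw}$. This changes $X$ by $\pm tI$. So for fixed $v$, the bad values of $t$ have measure at most $2\lambda\dim X$. If $t$ is uniform on $[0,s]$, the shift changes the law of $v$ by at most $Ns/\rho$ in total variation. The failure probability is thus at most $Ns/\rho+2\lambda\dim X/s$. Choose $s$, and then $\lambda$, small enough for a union bound over the $O(N^2)$ claims. ∎

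We fix leaf values that satisfy Lemma 5. The next lemma collects regularity estimates, whose proofs are in Appendix A. It uses the kernel $k_t(s)=(\mathbb I[0\le s<t]-\mathbb I[-t\le s<0])/t$ for $0<t\le1$, which compares thin slabs on the two sides of a hyperplane.

**Lemma 6.**

1. *We have $A_u\le B$ and $A_{uw}\le B\sqrt{\min(A_u,A_w)}$. The cell of each child of $u$ has probability at least $A_u^2/B$.*
2. *Let $A_u\ge\eta$, and let $r$ have degree at most $m$ on $H_u$. In orthonormal coordinates centered at $-\beta_u\omega_u$, its coefficients are at most $B_\eta\|r\|_{L^2(A_u)}$.*
3. *For $S$ as in Lemma 5, $\mathbb E[y\,k_t(h_u)\mathbb I[S]]$ and $\mathbb E[y\,k_t(h_u)k_t(h_w)]$ are within $Bt$ of $\nu_u(S)$ and $\nu_{uw}$, respectively. Replacing $h_u,h_w$ by $\gamma$-close functions changes these expectations by at most $B\sqrt\gamma/t^2$, and changes each halfspace on a set of probability at most $B\sqrt\gamma$.*
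4. *If an affine function $h$ with a unit weight vector is not $6t^{1/4}$-close to any $\pm h_u$, then $|\mathbb E[y\,k_t(h)]|\le Bt^{1/4}$.*

### 3.3 Differential equations of a forest

Write $\tilde x=(x,1)$. Let $\mathcal L$ be the space of operators

$$L=\sum_{|\alpha|=|\alpha'|=m}c_{\alpha\alpha'}\,\tilde x^{\alpha}\partial^{\alpha'},\qquad\text{with symbols}\qquad\sigma_L(z,\xi)=\sum c_{\alpha\alpha'}\,z^{\alpha}\xi^{\alpha'} .$$

We identify $L$ with its coefficient vector. The space has dimension at most $B$. The two identities below drive the algorithm. The first gives an equation for each node, and the second lets us restrict any equation to that node.

**Theorem 7.** *Let $Q=q_u(\partial)$ and $e=m^2+2m-1$. For every $L\in\mathcal L$, as distributions,*

$$h_u^m\,Qf=0,\tag{2}$$

$$h_u^{e}\,Q^{m+1}Lf=(-1)^e\,e!\;\sigma_L(\tilde x,\omega_u)\,J_u\,\delta(h_u).\tag{3}$$

*Proof.* Consider a leaf with path $\pi$. The functions $h_w$, $w\in\pi$, extend to an affine coordinate system. The leaf indicator is a product of step functions in these coordinates, and $Q$ acts on it as $q_u(\sum_{w\in\pi}\omega_w\,\partial/\partial h_w)$.

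If $u\notin\pi$, this operator is zero. If $u\in\pi$, the polynomial $q_u(\sum_wt_w\omega_w)$ is divisible by $t_u$, and its coefficient of $t_u^m$ is $1$. Every resulting term then contains a factor $\delta^{(j)}(h_u)$ with $j\le m-1$. Multiplication by $h_u^{m-1}$ kills those with $j<m-1$. Summing over the leaves gives

$$h_u^{m-1}Qf=(-1)^{m-1}(m-1)!\,J_u\,\delta(h_u).\tag{4}$$

One more factor of $h_u$ gives (2).

For (3), let $\mathrm{ad}(L)=QL-LQ$. This operation lowers the degree of the coefficients by at least one, and raises the order by at most $m-1$. Hence $\mathrm{ad}^{m+1}(L)=0$, and

$$Q^{m+1}L=L'Q,\qquad L'=\sum_{j=0}^m\binom{m+1}{j}\mathrm{ad}^j(L)\,Q^{m-j}.$$

Put $k=m^2+m$. The $j$-th term has order at most $k-j$, so the part of $L'$ of order $k$ has symbol $\sigma_L(\tilde x,\xi)\,q_u(\xi)^m$.

Now pair $h_u^eL'Qf$ with a test function $\psi$, and move $L'$ onto $h_u^e\psi$. By (2), multiples of $h_u^m$ contribute nothing. Since $e=k+m-1$, the only other term is the one in which $k$ derivatives all fall on $h_u^e$. As $q_u(\omega_u)=1$, that term is

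$$(-1)^k\frac{e!}{(m-1)!}\,\sigma_L(\tilde x,\omega_u)\,h_u^{m-1}\psi .$$

Applying (4) gives (3). ∎

**The moment matrix.** Take the test functions $\varphi=x^\alpha\partial^{\alpha'}p$ with $|\alpha|,|\alpha'|\le m^2+3m$. Define a matrix $M$ acting on $\mathcal L$ by

$$(ML)_\varphi=\langle Lf,\varphi\rangle=\mathbb E\left[y\,\frac{(L^*\varphi)(x)}{p(x)}\right],$$

where $L^*$ is the formal adjoint. The Gaussian decay of $p$ justifies these pairings. Our assumptions give $|\partial^\alpha p|\le B(1+\|x\|)^{|\alpha|}p$ for $|\alpha|\le m^2+4m$, and every fixed moment of $\|x\|$ is at most $B$. Each entry of $M$ is therefore the mean of a computable variable with variance at most $B$.

**Lemma 8.** *Let $a_u=(\omega_u,\beta_u)/\sqrt{1+\beta_u^2}$.*

1. *The operator $L_u$ with symbol $(a_u^\top z)^mq_u(\xi)$ satisfies $ML_u=0$ and $\|L_u\|\le B$.*
2. *If $A_u\ge\eta$, then $|\sigma_L(z,\omega_u)|\le B_\eta\|ML\|\,\|z\|^m$ for all $L\in\mathcal L$ and all $z\perp a_u$.*

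*Proof.* The first claim follows from (2). For the second, let $r$ be the restriction of $\sigma_L(\tilde x,\omega_u)$ to $H_u$. Take $r'$ from Lemma 5, and extend it to $\mathbb R^D$ by orthogonal projection onto $H_u$. Its coefficients are at most $B_\eta$ by Lemma 6(2). Pairing (3) with $r'p$ gives

$$e!\int rr'\,d\nu_u=\pm\big\langle Lf,\;Q^{m+1}(h_u^e\,r'p)\big\rangle .$$

The function on the right is a combination of our test functions with coefficients at most $B_\eta$. So $\|r\|_{L^2(A_u)}\le B_\eta\|ML\|$, and Lemma 6(2) gives the same kind of bound on the coefficients of $r$.

Finally, every $z\perp a_u$ has the form $(b-s\beta_u\omega_u,\,s)$ with $b\perp\omega_u$ and $\|(b,s)\|\le\|z\|$. The value $\sigma_L(z,\omega_u)$ is the degree-$m$ homogenization of $r$ evaluated at $(b,s)$. ∎

### 3.4 Recovering the decision nodes

Lemma 8 turns the kernel of $M$ into polynomial equations that have $\pm a_u$ as isolated solutions. The equations may also have other solutions, and $M$ need not have a spectral gap. The following procedure tolerates both.

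**Theorem 9.** *In the setting of Theorem 2, let $\eta,\gamma\in(0,1)$. In time $(B/\eta\gamma)^{O_m(1)}$, with failure probability $O(\zeta)$, we can find affine functions $\hat h_u$ indexed by a set of nodes $\mathcal R\supseteq\{u:A_u\ge\eta\}$, such that each $\hat h_u$ is $\gamma$-close to $h_u$ or to $-h_u$.*

*Proof.* Let $\gamma_0$ be a small parameter. With $B/\gamma_0^2$ examples, compute $\hat M$ with $\|\hat M-M\|\le\gamma_0$. In Steps 1–4, $u$ is any node with $A_u\ge\eta$. The computations do not depend on $u$.

*Step 1: a polynomial that isolates the splits.* Set $W=\gamma_0^2(\hat M^\top\hat M+\gamma_0^2I)^{-1}$. For $a\in\mathbb R^{D+1}$, let $a'$ denote its first $D$ coordinates, and define

$$P(a)=\mathbb E_{L\sim\mathcal N(0,W)}\,\mathbb E_{z\sim\mathcal N(0,I)}\;\sigma_L\big(z-(a^\top z)a,\;a'\big)^2 .$$

This is an explicitly computable sum of squares of degree at most $6m$. We have

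$$\mathbb E\|ML\|^2\le2\,\mathbb E\big(\|\hat ML\|^2+\gamma_0^2\|L\|^2\big)=2\gamma_0^2\dim\mathcal L .$$

So Lemma 8(2) gives $P(a_u)\le B_\eta\gamma_0^2$, which is at most $\gamma_0$ for small $\gamma_0$.

Lemma 8(1) gives $L_u^\top W^{-1}L_u\le2\|L_u\|^2\le B$, and hence $L_uL_u^\top\preceq BW$. Put $q(a)=q_u(a')$ and $\Delta(a)=\|a_u-(a^\top a_u)a\|^2$. For $L=L_u$, the inner expectation in $P$ equals $(2m-1)!!\,q^2\Delta^m$. Therefore

$$BP-q^2\Delta^m\ \text{ is a sum of squares of degree at most }6m.\tag{5}$$

*Step 2: convex optimization.* A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $a$ of degree at most $6m$ that maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of $\|a\|^2-1$. Let $b(a)\in\mathbb R^n$ list the monomials of degree $m$, and put $\Gamma=\tilde{\mathbb E}[bb^\top]$. Find a pseudo-expectation that maximizes

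$$\log\det\Gamma-\tilde{\mathbb E}[P]/\gamma_0$$

to within an additive error of $1$. This is a determinant maximization problem of polynomial size, which is solvable in polynomial time (Vandenberghe et al., 1998). The uniform measure on the sphere provides a relative interior point.

Mix $\tilde{\mathbb E}$ with evaluation at $a_u$, giving the latter weight $1/n$. The objective increases by at most $1$. The matrix determinant lemma, together with $(1-1/n)^n\ge1/4$ and $P(a_u)\le\gamma_0$, yields

$$\log\Big(1+\frac{b(a_u)^\top\Gamma^{-1}b(a_u)}{n}\Big)+\frac{\tilde{\mathbb E}[P]}{n\gamma_0}\le2+\log4 .$$

Both terms are nonnegative. Thus $\tilde{\mathbb E}[P]\le B\gamma_0$, and Cauchy–Schwarz gives $q(a_u)^2\le B\,\tilde{\mathbb E}[q^2]$. Since $q(a_u)^2=(1+\beta_u^2)^{-m}$, we obtain $\tilde{\mathbb E}[q^2]\ge1/B$.

Let $\kappa_j=\tilde{\mathbb E}[q^2\Delta^j]$. By (5), $\kappa_m\le B\gamma_0$. Cauchy–Schwarz with the sum-of-squares weight $q^2\Delta^{j-1}$ gives $\kappa_j^2\le\kappa_{j-1}\kappa_{j+1}$ for $1\le j<m$. Hence

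$$\kappa_1/\kappa_0\le(\kappa_m/\kappa_0)^{1/m}\le B\gamma_0^{1/m}.\tag{6}$$

*Step 3: a joint eigenvector.* Give the forms of degree $m$ the inner product $\tilde{\mathbb E}[rr']$, which is positive definite because $\det\Gamma>0$. Define self-adjoint operators $X_{ij}$ by $\langle r,X_{ij}r'\rangle=\tilde{\mathbb E}[r\,a_ia_j\,r']$. For any scalar $\lambda$, Cauchy–Schwarz gives

$$\|(X_{ij}-\lambda)q\|^2\le\tilde{\mathbb E}[q^2(a_ia_j-\lambda)^2].$$

Take $\lambda_{ij}=(a_ua_u^\top)_{ij}$. Modulo $\|a\|^2-1$, we have $\sum_{ij}(a_ia_j-\lambda_{ij})^2=2\Delta$. By (6), the unit vector $\hat q=q/\|q\|$ satisfies

$$\|X_{ij}\hat q-\lambda_{ij}\hat q\|\le\vartheta:=B\gamma_0^{1/(2m)}\quad\text{for all }i,j.$$

*Step 4: listing the joint eigenvalues.* The operators need not commute, so we read them one at a time. Number them $X_1,\dots,X_d$, with $d=(D+1)^2$. Partition $\mathbb R$ into bins of width $\vartheta^{1/2}$ with a uniformly random offset. A sequence of $j$ bins determines spectral projectors $\Pi_1,\dots,\Pi_j$ of $X_1,\dots,X_j$. Grow such sequences one bin at a time, and keep only those with $\|\Pi_j\cdots\Pi_1\|_F\ge1/2$.

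Over all sequences of a given length, the squared Frobenius norms sum to $n$. So at most $4n$ sequences survive at each length.

Except with probability $2Nd\vartheta^{1/4}$, all the numbers $\lambda_{ij}$, for all relevant $u$, are at least $\vartheta^{3/4}$ from the bin boundaries. The projectors of their bins then satisfy $\|\hat q-\Pi_j\hat q\|\le\vartheta^{1/4}$. For small $\vartheta$, this gives $\|\Pi_j\cdots\Pi_1\hat q\|\ge1-d\vartheta^{1/4}\ge1/2$, so the correct sequence survives. It determines $a_ua_u^\top$ entrywise to within $\vartheta^{1/2}$.

For each survivor, take a top eigenvector of its symmetrized matrix of bin centers. Rescale it to have a unit weight vector, or discard it if its weight vector is zero. One of these candidates is $B\vartheta^{1/2}$-close to $\pm h_u$.

*Step 5: removing false candidates.* By Lemma 5, there is a known $\eta'=\eta/B$ such that $A_u\ge\eta$ implies $|\nu_u|\ge\eta'$. Estimate $|\mathbb E[y\,k_t(h)]|$ to within $\eta'/8$ for each candidate $h$, and keep $h$ if the estimate is at least $\eta'/2$.

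First choose $t$ so small that $Bt^{1/4}\le\min(\eta',\gamma)$ for a sufficiently large $B$. By Lemma 6(4), every kept candidate is $6t^{1/4}$-close to some $\pm h_w$. Distinct splits are $1/B$-separated, so we can recognize and remove duplicates. Then choose $\gamma_0$ small enough for Steps 1–4 and for $B\vartheta^{1/4}/t^2\le\eta'/8$. By Lemma 6(3), the candidate for each $u$ with $A_u\ge\eta$ is kept. All these parameters are inverse polynomial. ∎

The sign ambiguity only exchanges the two children of a node, so we ignore it below.

### 3.5 Recovering the trees

We now know the hyperplanes, but not which tree they belong to or where they sit in it. This information may not be identifiable, so we construct trees that serve equally well.

Fix a small $\eta$, and let $\tau=\eta^2/B$ for a sufficiently large $B$. Apply Theorem 9 with threshold $\tau$. By Lemma 6(3), an inverse-polynomial $\gamma$ lets us estimate $\nu_u$, $\nu_u(H_w^\pm)$ and $\nu_{uw}$ to within $\tau$ for all distinct $u,w\in\mathcal R$. Denote the estimates by $\hat\nu$, and let $U=\{u\in\mathcal R:|\hat\nu_u|\ge\eta\}$. Lemma 5 and the bound $|\nu_u|\le4A_u$ give

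$$A_u\ge\eta/8\quad(u\in U),\qquad A_u\le B\eta\quad(u\notin U).\tag{7}$$

**Grouping.** Link $u,w\in U$ if $|\hat\nu_{uw}|>\tau$, and call the connected components *groups*. If $f$ is known to be a single tree, use $U$ as the only group. A link implies $\nu_{uw}\ne0$, so each group lies within one tree of $f$. Unlinked nodes of $U$ have $A_{uw}\le B\tau$. Together with (7) and Lemma 6(1), this shows that each group $G$ satisfies

$$\sum_{u\in G,\;w\notin G}A_{uw}\le B\sqrt\eta .\tag{8}$$

**Building a tree for each group.** Say that $u\in U$ is *on the positive side* of $w\in\mathcal R\setminus\{u\}$ if $|\hat\nu_u(H_w^-)|\le\tau$. Define the negative side in the same way. A descendant of $w$ is always on its true side. If $u$ is on one side, then the other halfspace has $A_u$-mass at most $B\tau$. By (7), $u$ cannot be on both sides.

We build a tree $\mathcal T_G$ recursively, starting from $G'=G$.

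1. If $G'$ is empty, make a leaf.
2. Otherwise, find $w\in\mathcal R$ such that every node of $G'\setminus\{w\}$ is on a side of $w$, and either $w\in G'$ or both sides receive a node.
3. Split by $w$, and pass each node of $G'\setminus\{w\}$ to its side.

The lowest common ancestor $w$ of $G'$ in the true tree is always a valid choice. This is clear if $w\in G'$. Otherwise, both subtrees of $w$ meet $G'$. Both child cells then have probability at least $\eta^2/B$, by (7) and Lemma 6(1). Applying (F2) on $C_w$ to smooth approximations of $s_w$ gives $A_w\ge\tau$. Hence $w\in\mathcal R$.

By induction, $\mathcal T_G$ has at most $2|G|-1$ splits. Each $u\in G$ is passed down until it is itself chosen, and it loses $A_u$-mass at most $B\tau$ at each earlier split. For the analysis, we give these trees the exact hyperplanes. Then

$$A_u\big(\text{the complement of the cell of }\mathcal T_G\text{ at which }u\text{ is chosen}\big)\le B\tau .\tag{9}$$

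It remains to show that $f$ is nearly a sum of functions carried by the trees $\mathcal T_G$. We divide $\nabla f$ among the groups. By (8), each part has small curl, so it is nearly a gradient. The next lemma makes this precise through the classical homotopy formula. Write $\operatorname{curl}\mu=\mathrm D\mu-(\mathrm D\mu)^\top$, where $\mathrm D\mu$ is the Jacobian.

**Lemma 10.** *For every smooth vector field $\mu$, there is a smooth function $g$ with $\int\|\nabla g-\mu\|\,p\le B\int\|\operatorname{curl}\mu\|_F\,p$.*

*Proof.* First let $p$ be the standard Gaussian. For a fixed $x'$, put $x_\theta=x\sin\theta+x'\cos\theta$ and $g(x)=\int_0^{\pi/2}\mu(x_\theta)^\top\dot x_\theta\,d\theta$. Differentiate $g$ and subtract the identity $\mu(x)=\int_0^{\pi/2}\frac{d}{d\theta}[\sin\theta\,\mu(x_\theta)]\,d\theta$. This gives

$$\nabla g(x)-\mu(x)=-\int_0^{\pi/2}\sin\theta\;\operatorname{curl}\mu(x_\theta)\,\dot x_\theta\,d\theta .$$

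If $x$ and $x'$ are independent standard Gaussians, then so are $x_\theta$ and $\dot x_\theta$. The expected norm of the right side is therefore at most $\mathbb E\|\operatorname{curl}\mu\|_F$, and some $x'$ achieves this bound.

For general $p$, take $\Phi$ from (F1). Apply the Gaussian case to $(\mathrm D\Phi)^\top(\mu\circ\Phi)$, whose curl is $(\mathrm D\Phi)^\top((\operatorname{curl}\mu)\circ\Phi)\,\mathrm D\Phi$. Then compose the resulting function with $\Phi^{-1}$. ∎

**Proposition 11.** *There is a function $\bar f=c_0+\sum_Kc_K\mathbb I[K]$, where $K$ ranges over the leaf cells of all the trees $\mathcal T_G$, such that*

$$\int|f-\bar f|\,p\le B\sqrt\eta,\qquad |c_0|\le B,\qquad p(K)\,|c_K|\le B .$$

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-1$ and to $1$ above $1$. Put $s_u^t=\chi(h_u/t)$ and $f^t=F(s^t)$. For a set $G$ of nodes, define

$$\mu_G=\sum_{u\in G}\partial_uF(s^t)\,\nabla s_u^t .$$

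Then $\nabla f^t=\mu_{U^c}+\sum_G\mu_G$, where the sum runs over the groups. In the curl of $\mu_G$, the pairs inside $G$ cancel, leaving

$$\operatorname{curl}\mu_G=\sum_{u\in G,\;w\notin G}\partial_u\partial_wF(s^t)\,\big(\nabla s_u^t(\nabla s_w^t)^\top-\nabla s_w^t(\nabla s_u^t)^\top\big).$$

As $t\to0$, the integrals of $|\partial_uF|\,\|\nabla s_u^t\|\,p$ and $|\partial_u\partial_wF|\,\|\nabla s_u^t\|\,\|\nabla s_w^t\|\,p$ tend to limits that are at most $4A_u$ and $4A_{uw}$. This follows by dominated convergence, because the other hyperplanes meet $H_u$ and $H_u\cap H_w$ in null sets.

For small $t$, Lemma 10 and (8) now give functions $g_G$ with $\int\|\nabla g_G-\mu_G\|\,p\le B\sqrt\eta$. Center them to have mean zero. By (F2) and Lemma 6(1), $\int|g_G|\,p\le B$. By (7), $\int\|\mu_{U^c}\|\,p\le B\eta$. With $c_0=\int f^tp$, (F2) gives

$$\int\Big|f^t-c_0-\sum_Gg_G\Big|\,p\le B\sqrt\eta .\tag{10}$$

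For a leaf cell $K$ of $\mathcal T_G$, let $K^t$ be the convex set obtained by moving each of its constraints inward by $t$. If $K$ lies below the split at which $u$ is chosen, then $\nabla s_u^t=0$ on $K^t$. So (9) gives $\sum_K\int_{K^t}\|\mu_G\|\,p\le B\tau$ for small $t$. Let $c_K$ be the mean of $g_G$ on $K^t$, or $0$ if $p(K)=0$. Then $p(K^t)|c_K|\le B$, and (F2) gives

$$\sum_K\int_{K^t}|g_G-c_K|\,p\le B\sqrt\eta .\tag{11}$$

On the set where every $|h_u|>t$, we have $f=f^t$, and each point of $K$ lies in $K^t$. So (10) and (11) bound the error of $\bar f$ on this set. Let $t\to0$ along a sequence on which the coefficients converge. ∎

### 3.6 Computation and learning

The complete algorithm has three stages.

1. Estimate the moment matrix and recover the splits (§3.4).
2. Group the splits and build one tree for each group (§3.5).
3. Fit all leaf values jointly by least squares.

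*Proof of Theorem 2.* Only the last stage remains to be analyzed. Take $\gamma\le\eta$. Let $\hat K$ be the leaf cell $K$ with each $h_u$ replaced by $\hat h_u$. There are at most $2N$ cells. By Lemma 6(3), they all agree with the exact cells outside a set of probability $B\sqrt\gamma$.

Let $\theta=\epsilon/(10N)$, and estimate each $p(\hat K)$ to within $\theta/2$. Give the value zero to the cells whose estimate is below $2\theta$. Their union $Z$ has probability at most $5N\theta=\epsilon/2$. For small $\gamma$, each remaining cell has $p(K)\ge\theta$, so its coefficient in Proposition 11 is at most $B/\epsilon$.

Use those coefficients and $c_0$ with the remaining cells $\hat K$. The resulting function is bounded by $B/\epsilon$, and its $L^1$ error outside $Z$ is at most $B\sqrt\eta+B\sqrt\gamma/\epsilon$. Its squared error outside $Z$ is therefore at most $B\sqrt\eta/\epsilon^2$. An inverse-polynomial choice of $\eta$ makes this at most $\epsilon^3/4$.

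Now minimize the empirical version of $\mathbb E[\mathbb I[x\notin Z]\,(g(x)^2-2y\,g(x))]$ over functions $g$ of this form with coefficients in $[-B/\epsilon,B/\epsilon]$. Up to a constant, the population objective is the squared error outside $Z$. It is a convex quadratic in at most $2N+1$ variables, and polynomially many examples estimate it uniformly on this box to within $\epsilon^3/16$. A minimizer $\hat f$, computed to within $\epsilon^3/8$, thus satisfies

$$\int_{Z^c}(\hat f-f)^2\,p\le\epsilon^3/2 .$$

Markov's inequality and $p(Z)\le\epsilon/2$ give the stated accuracy. The constant term can be absorbed into the leaves of one tree; if $U$ is empty, the output is a single leaf. The number of splits is at most $\sum_G(2|G|-1)<2N$.

Finally, we choose the accuracy parameters in the order $\eta,\tau,\gamma,\gamma_0$. Each is inverse polynomial in $B$, $1/\epsilon$ and the inverses of the earlier ones. The total cost is therefore $(B/\epsilon)^{O_m(1)}$. ∎

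## 4 Discussion and conclusion

We have shown that smoothed oblique forests of polynomial size and depth at most $D^{1-c}$ can be learned as forests in polynomial time, given noisy examples from a known smooth and strongly log-concave density. Splits at every level are found at once, so estimation errors do not compound with depth. By Theorem 2 of Lee & Jaakkola (2020), the output can also be written as an ensemble of locally constant networks.

Three limitations suggest further work. First, we perturb the leaves as well as the weights. This covers regression and class-probability trees, but not leaves that are exactly $0$ or $1$. Second, the algorithm needs the derivatives of the input density. Third, the nodes are perturbed independently. A deep locally constant network ties the weights of different branches by linear relations, and these can rule out the polynomials of Lemma 4. It remains open whether a similar guarantee holds under that kind of parameter sharing.

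## A Proofs

### A.1 Two estimates on affine subspaces

Let $E$ be an affine subspace with orthonormal normals $n_1,\dots,n_j$, where $j\le3$. For a rapidly decaying $\psi$, the fundamental theorem of calculus gives $\int_E|\psi|\le\int_{\mathbb R^D}|\partial_{n_1}\cdots\partial_{n_j}\psi|$. Applying this to $p$, $x_ip$ and $\partial_ip$ shows that, uniformly in $E$,

$$\int_E\big((1+\|x\|)\,p+\|\nabla p\|\big)\le B .\tag{12}$$

Now let $I$ consist of one or two nodes. Let $g$ be the indicator of an intersection of halfspaces $H_w^\pm$ with $w\notin I$. For any vector $z$,

$$|(gp)(x+z)-(gp)(x)|\le|p(x+z)-p(x)|+p(x)\sum_{w\notin I}\mathbb I\big[|h_w(x)|\le\|z\|\big].$$

Integrate against $\prod_{u\in I}\delta(h_u)$. For the first term, use (12) on translates of $\bigcap_{u\in I}H_u$. For the others, slice by the value of $h_w$ and use (12) in one higher codimension. The Jacobian factors are at most $B$ by Lemma 4(1). Hence

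$$\int|(gp)(x+z)-(gp)(x)|\prod_{u\in I}\delta(h_u)\le B\|z\| .\tag{13}$$

Prescribed changes in $h_u$, $u\in I$, can be achieved by a translation at most $B$ times as long. So the slice integral

$$\int gp\prod_{u\in I}\delta(h_u-b_u)\quad\text{is }B\text{-Lipschitz in }(b_u)_{u\in I}.\tag{14}$$

### A.2 Proof of Lemma 6

*Part 1.* The bound $A_u\le B$ follows from (12). Integrate (14) over a slab of width $t$ on either side of $H_u$, with $g=\mathbb I[C_u]$. Each child cell then has probability at least $t(A_u-Bt)$. Take $t=A_u/(2B)$.

Next let $w$ be an ancestor of $u$, and use $g=\mathbb I[C_{u\setminus w}]$. Within $H_u$, integrate over a strip of width $t$ on the side of $H_w$ that contains $C_u$. This gives $A_u\ge t(A_{uw}-Bt)$. Since $C_{u\setminus w}\subseteq C_w$, a strip within $H_w$ gives the same bound for $A_w$. Take $t=A_{uw}/(2B)$.

*Part 2.* Normalize so that $\|r\|_{L^2(A_u)}=1$. The set $\Omega=\{x\in H_u:|r(x)|>s\}$ has $A_u(\Omega)\le s^{-2}$. Let $\mathcal G$ consist of the vectors parallel to $H_u$ whose coordinates are nonnegative integers with sum at most $m$, so that $|\mathcal G|\le B$. By (13), $A_u(\Omega-tz)\le s^{-2}+Bt$ for each $z\in\mathcal G$. By (12), $A_u(\{\|x\|>s^2\})\le B/s^2$.

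Choose $s^2=1/t=B/\eta$ with $B$ so large that these masses sum to less than $\eta$. Then some $x\in H_u$ has $\|x\|\le s^2$ and $|r(x+tz)|\le s$ for all $z\in\mathcal G$. Newton's interpolation formula on this grid bounds every coefficient of $r$ by $Bs\,((1+\|x\|+|\beta_u|)/t)^m\le B_\eta$.

*Part 3.* By multilinearity, $f=f_0+s_uJ_u$. Both $f_0$ and $J_u$ are combinations of polyhedral indicators that do not involve $u$, with total absolute weight at most $B$. By (14), replacing each slice in the slabs by the slice $h_u=0$ changes $\mathbb E[y\,k_t(h_u)\mathbb I[S]]$ by at most $Bt$. After this replacement the $f_0$ terms cancel, and $\nu_u(S)$ remains. For two nodes, expand $f$ in both $s_u$ and $s_w$. Only the coefficient $J_{uw}$ of $s_us_w$ survives.

If $\hat h$ is $\gamma$-close to $h_u$, then $\mathbb I[\hat h\ge b]$ and $\mathbb I[h_u\ge b]$ differ only where $|h_u-b|\le\gamma(1+\|x\|)$. At such points, either $|h_u-b|\le\sqrt\gamma$ or $1+\|x\|\ge\gamma^{-1/2}$. Both events have probability at most $B\sqrt\gamma$. The claim follows from $|f|\le2N$ and $|k_t|\le1/t$.

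*Part 4.* Write $h(x)=\omega^\top x+\beta$. Then

$$\mathbb E[y\,k_t(h)]=\frac1t\int_{0\le h<t}\big[(fp)(x)-(fp)(x-t\omega)\big]\,dx .$$

By (12), the variation of $p$ contributes at most $Bt$. The variation of $f$ contributes at most $(B/t)\sum_wp(S_w)$, where $S_w=\{0\le h<t,\ |h_w|\le t\}$.

If the sine of the angle between $\omega$ and $\omega_w$ is at least $\sqrt t$, then (12) gives $p(S_w)\le Bt^{3/2}$. Otherwise, choose the sign of $h_w$ so that $\|\omega-\omega_w\|\le2\sqrt t$. The hypothesis then forces $|\beta-\beta_w|>4t^{1/4}$. On $S_w$ we have $|\beta-\beta_w|\le2t+2\sqrt t\,\|x\|$, and so $\|x\|\ge t^{-1/4}$. Now (12) gives $p(S_w)\le Bt^{5/4}$. Summing over $w$ completes the proof. ∎
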